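\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sig}{\operatorname{Sig}}

\title[Divergence of Estimated Higher Rank Signatures]{Estimating Higher Rank Signatures by Ridge Regression: Divergence in a Capped Black--Scholes Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Horvath, Lemercier, Liu, Lyons and Salvi price American options by regression on the expected rank $2$ signature of a model. They estimate this signature from $M$ paths by kernel ridge regression, and state that the estimator is consistent whenever the ridge parameter $\lambda_M$ decays more slowly than $M^{-1/2}$. We disprove this statement on the Black--Scholes model with independent assets, capped as in their paper and observed at three or more dates. Whenever $\lambda_M$ tends to zero at most polynomially fast, the norm of the estimator tends to infinity. When $\lambda_M$ is a negative power of $M$, so does the distance between two independent estimates of the same model, and the price regressed on a fixed family of independently sampled base models tends to zero. We also determine how much of the statement survives. The first two levels of the rank $2$ signature are estimated consistently for every compactly supported model, whereas no sequence of ridge parameters achieves this for the first three levels. Clipping the estimated conditional expectations restores consistency at all levels.
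\end{abstract}

\maketitle

\section{Introduction}

The signature $S(x)$ of a path $x$ is the sequence of its iterated integrals. For a bounded process $X$ in discrete time, $\E[S(X)]$ determines the law of $X$, but optimal stopping values do not depend on it continuously. Bonnier, Liu and Oberhauser \cite{BLO} introduced a finer invariant by taking a second signature:
\begin{equation}\label{eq:intro}
\mu=\E\Big[\Sig\big(t\mapsto \E[S(X)\,|\,\mathcal F_t]\big)\Big].
\end{equation}
Horvath, Lemercier, Liu, Lyons and Salvi \cite{H} showed that, for natural filtrations, optimal stopping values can be approximated by Gaussian kernel expansions in $\mu$.

Their algorithm estimates $\mu$ from $M$ sample paths. Following \cite{S}, it replaces each conditional expectation in \eqref{eq:intro} by a ridge regression with the signature kernel and a parameter $\lambda_M$. Theorems 3.3 and 3.4 of \cite{H}, whose proof is referred to \cite[Theorem 7]{S}, state that the resulting embedding $\hat\mu$ and the associated distances are consistent, for every naturally filtered process with compact state space, provided that
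\begin{equation}\label{eq:schedule}
\lambda_M\to0,\qquad \lambda_M\sqrt M\to\infty .
\end{equation}
These results are the statistical guarantee of the method. It is natural to ask whether they come with a rate, and whether \eqref{eq:schedule} can be relaxed.

We show that the two theorems do not hold as stated, and we find the largest truncation level at which consistency does hold. The difficulty is that ridge regression converges in $L^2$, whereas the outer signature in \eqref{eq:intro} involves all moments and is Lipschitz only on bounded sets. The true conditional expectations are bounded, but their estimates need not be. This happens in the model of the first numerical experiment of \cite{H}, once it is made compact as prescribed in \cite[Appendix D]{H}. Informally, the argument has three steps.
\begin{enumerate}
\item \textbf{A sharp cut-off in degree:} The signature kernel penalises a polynomial of degree $n$ by roughly $n!^2$. Ridge regression therefore behaves like an orthogonal projection onto polynomials.
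\item \textbf{Amplification in the lower tail:} The cap creates a singularity, and the projection spreads an oscillating error over the whole state space. The error is greatly amplified near zero, where the lognormal density vanishes to infinite order. Every moment of order above two diverges.
\item \textbf{Absence of cancellation:} High levels of $\hat\mu$ are so sensitive to a single observation that $\hat\mu$ is unlikely to be near any prescribed point.
\end{enumerate}
The next proposition collects the main conclusions. It is derived from the results of Section \ref{sec:results} at the end of Appendix \ref{app:proofs}.

\begin{proposition}\label{prop:main}
Suppose that the time grid has at least three dates. Let $\hat\mu$ be either of the two versions of the estimator of \cite{H} recalled in Section \ref{sec:background}, with deterministic parameters $\lambda_M>0$.
\begin{enumerate}
\item Consider a capped Black--Scholes model with independent assets. If $\lambda_M\to0$ and $\lambda_M\ge M^{-A}$ for some $A$, then $\lambda_M^B\|\hat\mu\|\to\infty$ in probability for every $B>0$. This covers every sequence satisfying \eqref{eq:schedule}.
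\item If in addition $\lambda_M\le M^{-a}$ for some $a>0$, the estimated distance from this model to any independently sampled model, itself included, tends to infinity in probability. The price predicted from a fixed family of independently sampled base models, with fixed hyperparameters in the outer regression, tends to zero in probability.
\item Under \eqref{eq:schedule}, the levels $0,1,2$ of $\hat\mu$ are consistent for every compactly supported process. There is no sequence $(\lambda_M)$ for which this is true of the levels $0,1,2,3$.
\end{enumerate}
\end{proposition}

The $L^2$ consistency of conditional mean embeddings is due to Park and Muandet \cite{PM,PM2}, and the positive half of (3) is a simple consequence of it. Rates under source conditions are given in \cite{LMMG}, and guarantees for a single signature kernel ridge regression in \cite{BK}. Our results concern the composition of such a regression with a second signature, and do not conflict with these works. Nor do they affect the approximation theorems of \cite[Section 2]{H}.

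The closest negative results that we know are classical. Pollard \cite{P} showed that Legendre series can diverge in $L^p$ for $p>4$, and M\'at\'e, Nevai and Totik \cite{MNT} found necessary conditions for mean convergence under general weights. That a thin weight obstructs $L^p$ convergence for $p>2$ is an idea from this literature. Those conditions concern the boundedness of exact partial sum operators. Here we need divergence of a ridge estimator, for one prescribed bounded function and along every sequence $\lambda\to0$, and we give a direct proof. The example in (3) uses the known fact that smooth kernels fit polynomials on tight clusters of points, see \cite{BATU}.

\medskip
\noindent\textbf{Outline:} Section \ref{sec:background} recalls the estimator. Section \ref{sec:results} states the lower bounds and the complementary positive result, and Section \ref{sec:summary} lists what remains open. Appendices \ref{app:sig} and \ref{app:poly} contain estimates for signatures and for polynomials under a lognormal weight. The main results are proved in Appendix \ref{app:proofs}.

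\section{Theoretical Background}\label{sec:background}
We use the following notation.
\begin{itemize}
\item $I=\{0=t_0<\dots<t_N=T\}$ is a fixed grid with $N\ge2$, and $\cK\subset\R^d$ is compact.
\item $X=(X_t)_{t\in I}$ is a $\cK$-valued process with its natural filtration and law $\sP$. The empirical law of $M$ independent copies is $\sP_M$. We write $\sP[g]$ for $\int g\,d\sP$.
\item For a Hilbert space $V$, let $\mathbf F(V)$ be the Hilbert direct sum of the tensor powers of $\R\oplus V$. The $k$-th summand is called \emph{level} $k$. The unit of level zero is $\mathbf 1$, and $e_0=(1,0)$ is the time direction.
\item $\cH^1=\mathbf F(\R^d)$ and $\cH^2=\mathbf F(\cH^1)$.
\item Constants $c,C>0$ may change from line to line and may depend on the model and on fixed exponents. They never depend on $M$, $\lambda$ or the degree of a polynomial.
\end{itemize}

\subsection{The Rank 2 Embedding}
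The time-augmented signature of $z=(z_0,\dots,z_j)\in V^{j+1}$ is
\[
\Sig(z)=\prod_{i=0}^j\exp_\otimes(t_i-t_{i-1},\,z_i-z_{i-1})\in\mathbf F(V),\qquad t_{-1}=0,\quad z_{-1}=0 .
\]
This map is smooth, with derivatives bounded on bounded sets. For $x\in\cK^I$ put $S_j(x)=\Sig(x_{t_0},\dots,x_{t_j})$ and $S=S_N$. Let
\[
F_j(X)=\E[S(X)\,|\,X_{t_0},\dots,X_{t_j}],\qquad \mu=\sP[\Sig(F_0,\dots,F_N)]\in\cH^2 .
\]
The rank $2$ Signature MMD of two processes is the distance between their embeddings $\mu$.

\subsection{The Empirical Estimator}
For $\lambda>0$, set $\hat F_j=\hat A_jS_j$, where the Hilbert--Schmidt operator $\hat A_j$ on $\cH^1$ minimises
\begin{equation}\label{eq:ridge}
\sP_M\big[\|S-AS_j\|^2\big]+\lambda\|A\|_{\rm HS}^2 .
\end{equation}
Under the isometry sending the kernel function $k_S(x,\cdot)$ to $S(x)$, this is the estimator of \cite[Section 3.2]{H}. For $\ell\in\cH^1$, the function $\langle\ell,\hat F_j\rangle$ is the scalar ridge regression of the label $\langle\ell,S\rangle$ in the reproducing kernel Hilbert space $H_j$ with feature map $S_j$.

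\begin{definition}
With $\hat F=(\hat F_0,\dots,\hat F_N)$, the out-of-sample and in-sample estimators are
\[
\hat\mu^{\rm out}_{M,\lambda}=\sP[\Sig(\hat F)],\qquad \hat\mu^{\rm in}_{M,\lambda}=\sP_M[\Sig(\hat F)] .
\]
A statement about $\hat\mu_{M,\lambda}=\sQ[\Sig(\hat F)]$ is asserted for both choices $\sQ\in\{\sP,\sP_M\}$.
\end{definition}

Theorem 3.3 of \cite{H} states that $\hat\mu^{\rm out}_{M,\lambda_M}\to\mu$ in probability under \eqref{eq:schedule}. Theorem 3.4 there concerns a U-statistic computed from fresh paths. As the number of fresh paths grows, this statistic converges to the squared distance between two out-of-sample estimators. Algorithm 5 there reuses the training paths. With the kernels defined above, evaluated exactly, it returns the squared distance between two in-sample estimators.

\section{Lower Bounds}\label{sec:results}

\subsection{Divergence in the Black--Scholes Model}
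\begin{definition}
Let $Z^1,\dots,Z^d$ be independent geometric Brownian motions with deterministic positive initial values, constant drifts and constant positive volatilities. For $L>0$, the \emph{capped Black--Scholes model} is $X^i_t=Z^i_t\wedge L$, $t\in I$, with $\cK=[0,L]^d$.
\end{definition}
This is the localisation of \cite[Appendix D]{H}. Some localisation is needed: for $Z$ itself, level $k$ of $\mu$ would have a coordinate $\E[(Z^1_T)^k]/k!$, which is unbounded in $k$.

The divergence comes from one scalar regression. Put $\xi=X_{t_1}$ and $y=X^1_T=\langle e_1,S(X)\rangle$. Since $X_0$ is deterministic, the regression at date $t_1$ takes place in the space $H$ of functions on $\cK$ with feature map $x\mapsto\Sig(X_0,x)$. Write $\hat f=\langle e_1,\hat F_1\rangle$, and let
\[
f_\lambda=\operatorname*{argmin}_{g\in H}\ \sP[(y-g(\xi))^2]+\lambda\|g\|_H^2
\]
be its population version. As $H$ contains the polynomials, $f_\lambda$ converges in $L^2(\sP)$ to the bounded function $f=\E[y\,|\,\xi=\cdot\,]$ when $\lambda\to0$. The exponent $2$ cannot be increased.

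\begin{theorem}\label{thm:pop}
In a capped Black--Scholes model, for every $p>2$ and $B>0$,
\[
\lim_{\lambda\to0}\frac{\|f_\lambda\|_{L^p(\sP)}}{(\log(1/\lambda))^B}=\infty .
\]
\end{theorem}

The outer signature turns this into growth faster than every power of $1/\lambda$. The next bound is uniform in $\lambda$, so it also covers parameters chosen from the data.

\begin{theorem}\label{thm:norm}
In a capped Black--Scholes model, let $A,B>0$. There are $\lambda_0,c>0$ such that, with probability tending to one as $M\to\infty$,
\begin{align*}
\|\hat\mu_{M,\lambda}\|&\ge\lambda^{-B}&&\text{for all }\lambda\in[M^{-A},\lambda_0],\\
\|\hat\mu_{M,\lambda}-\mu\|&\ge c&&\text{for all }\lambda\ge M^{-A}.
\end{align*}
\end{theorem}

Thus \cite[Theorem 3.3]{H} fails for every sequence that it allows. So does \cite[Theorem 3.4]{H}: take as second process a constant path, whose estimated embedding is bounded, and let the number of fresh paths grow sufficiently fast.

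In the capped model $f$ has a jump at the cap. The following variant shows that assuming finitely many derivatives of $f$ would not remove the problem.

\begin{proposition}\label{prop:smooth}
Let $X$ take values in $[0,L]$, with $X_0$ deterministic and $X_{t_1}$ distributed as a lognormal variable conditioned to lie in $(0,L)$. Let $\lambda_M=M^{-a}$ with $a>0$. If $f$ has no version that is $C^\infty$ on $(0,L)$, then $\|\hat\mu_{M,\lambda_M}\|\to\infty$ in probability along a subsequence.
\end{proposition}

\subsection{Consequences for Distribution Regression}
The pricing algorithm uses only distances between estimated embeddings. One might hope that the divergent parts cancel when two models are similar. For polynomially decaying ridge parameters they do not.

\begin{theorem}\label{thm:spread}
In a capped Black--Scholes model, let $M^{-A}\le\lambda_M\le M^{-a}$ be deterministic, where $0<a\le A$. There are events $E_M$, determined by the sample, with $\PP(E_M)\to1$, such that for every $B>0$ and all large $M$,
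\[
\sup_{\mathbf m\in\cH^2}\PP\Big(E_M\cap\big\{\|\hat\mu_{M,\lambda_M}-\mathbf m\|\le M^B\big\}\Big)\le M^{-B}.
\]
\end{theorem}

\begin{corollary}\label{cor:price}
In the setting of Theorem \ref{thm:spread}, let $\mathbf m_1,\dots,\mathbf m_J\in\cH^2$ be random and independent of the sample of $X$, and let
\[
\hat v=\sum_{i=1}^J a_i\exp\big(-\sigma^2\|\hat\mu_{M,\lambda_M}-\mathbf m_i\|^2\big).
\]
All these quantities may depend on $M$. If $J$, $\max_i|a_i|$ and $1/\sigma$ are bounded by a fixed power of $M$, then $\min_i\|\hat\mu_{M,\lambda_M}-\mathbf m_i\|\to\infty$ and $\hat v\to0$ in probability.
\end{corollary}
\begin{proof}
Condition on the $\mathbf m_i$. Outside an event of probability at most $\PP(E_M^c)+JM^{-B}$, all the distances exceed $M^B$. Now take $B$ large.
\end{proof}

The price computed in \cite[Section 3.4]{H} has this form, with $\mathbf m_i$ the estimated embeddings of the base models. Their Gaussian Gram matrix is positive semidefinite. Hence the coefficient vector has norm at most that of the vector of training prices divided by the outer ridge parameter.

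\subsection{The Exact Truncation Level}
We now allow arbitrary compactly supported processes. Put $\rho=\max_j\sup_{x\in\cK^I}\|S_j(x)\|$, and let $\Pi$ be the metric projection of $\cH^1$ onto its closed ball of radius $\rho$.

\begin{proposition}\label{prop:positive}
Assume \eqref{eq:schedule}. For every law on $\cK^I$:
\begin{enumerate}
\item the levels $0,1,2$ of $\hat\mu_{M,\lambda_M}$ converge in probability to those of $\mu$;
\item the clipped estimator $\sQ[\Sig(\Pi\hat F_0,\dots,\Pi\hat F_N)]$ converges in probability to $\mu$ in $\cH^2$.
\end{enumerate}
\end{proposition}
Clipping is a standard device in kernel learning \cite{SC}. Here it only rescales the inner products of the $\hat F_j$, so the PDE method of \cite{H} still applies. Without it, part (1) is optimal, however the ridge parameters are chosen.

\begin{theorem}\label{thm:three}
Let $\cK=[0,1]^d$ and let $(\lambda_M)$ be any deterministic positive sequence.
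\begin{enumerate}
\item If $\lambda_M\not\to0$, level $1$ of $\hat\mu_{M,\lambda_M}$ is inconsistent for a constant path.
\item If $\lambda_M\to0$, there is a countably supported law on $\cK^I$, depending on the sequence, for which the norm of level $3$ of $\hat\mu_{M,\lambda_M}$ tends to infinity in probability along a subsequence.
\end{enumerate}
\end{theorem}

\section{Summary and Future Work}\label{sec:summary}
The results can be summarised as follows.
\begin{itemize}
\item The ridge estimator of the rank $2$ embedding is consistent for all compactly supported models up to level two, and no further.
\item In the capped Black--Scholes model with independent assets and $\lambda_M=M^{-a}$, the full estimator moves away from all independently estimated base models, and the predicted price collapses to zero.
\item One projection at each date restores consistency under \eqref{eq:schedule}.
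\end{itemize}
Several questions remain.
\begin{itemize}
\item Our bounds are asymptotic, and the polynomial degrees involved grow only logarithmically with $M$. We make no claim about the sample sizes used in the experiments of \cite{H}. At what sample size does the divergence become visible?
\item Independence of the assets is used to reduce Theorem \ref{thm:pop} to one dimension. We have not treated correlated assets.
\item Theorem \ref{thm:three} covers all sequences $(\lambda_M)$, but its model depends on the sequence. For the Black--Scholes model we have not treated parameters smaller than every power of $1/M$.
\end{itemize}

\appendix
\section{Basic Properties of Signatures}\label{app:sig}

\begin{lemma}\label{lem:read}
Every polynomial in finitely many of the variables $\langle\ell,z_i\rangle$, with $\ell\in V$ and $i\le j$, is a bounded linear functional of $\Sig(z_0,\dots,z_j)$. For $\|\ell\|=1$ and $k\ge2$, the functional representing $\langle\ell,z_i\rangle^k$ can be chosen with norm at most $k^{C_0k}$, where $C_0$ depends only on $I$.
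\end{lemma}
\begin{proof}
For $j=0$ we have $\langle\ell,z_0\rangle=\langle\ell,\Sig(z)\rangle$. For $j\ge1$, let $z(t)$ be the linear interpolation of $z$. Then
\[
\langle\ell\otimes e_0^{\otimes(r+1)},\Sig(z)\rangle=\int_0^{t_j}\langle\ell,z(t)\rangle\frac{(t_j-t)^r}{r!}\,dt,\qquad r\ge0 .
\]
These moments separate the points of the finite-dimensional space of piecewise linear functions on the grid, so finitely many of them span its dual. Hence $\langle\ell,z_i\rangle$ is represented by a fixed linear combination of words in $\ell$ and $e_0$, of length at most some $l$. Products are represented by shuffle products, and the shuffle product of $k$ such words is a sum of at most $(lk)!$ words.
\end{proof}

In particular each $H_j$ contains all polynomials. For an entire function $h$ of one variable, real on the real line, put
\[
\|h\|_*^2=\sum_{j\ge0}h^{(j)}(0)^2,\qquad [h]_m^2=\sum_{j\ge m}h^{(j)}(0)^2 .
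\]

\begin{lemma}\label{lem:H}
Let $X_0$ be deterministic and $\cK=[0,L]^d$.
\begin{enumerate}
\item Every $g\in H$ extends to an entire function, and $\sup_\cK|\partial^\gamma g|\le C\|g\|_H$ with one constant $C$ for all multi-indices $\gamma$.
\item If $\|h\|_*<\infty$, then $x\mapsto h(x^1)$ belongs to $H$ and has norm at most $\|h\|_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g(x)=\langle\ell,\exp_\otimes(0,X_0)\otimes\exp_\otimes\zeta\rangle$ with $\zeta=(t_1,x-X_0)$ and $\|\ell\|=\|g\|_H$. For $k\ge|\gamma|$, the tensor $\partial^\gamma\zeta^{\otimes k}$ is a sum of $k!/(k-|\gamma|)!$ elementary tensors of norm $|\zeta|^{k-|\gamma|}$. Hence $\|\partial^\gamma\exp_\otimes\zeta\|\le e^{|\zeta|}$. Left multiplication by $\exp_\otimes(0,X_0)$ has norm at most $e^{|X_0|}$. This gives (1). Part (2) follows from $\langle e_1^{\otimes j},\Sig(X_0,x)\rangle=(x^1)^j/j!$.
\end{proof}

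\section{Polynomials under a Lognormal Weight}\label{app:poly}
Let $\nu(dx)=w(x)\,dx$ on $(0,L)$, where $w$ is a positive multiple of a lognormal density. All negative moments of $\nu$ are finite. In this appendix $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$. Let $q_n$ be the monic orthogonal polynomials, whose zeros are simple and lie in $(0,L)$. Put $p_n=q_n/\|q_n\|$ and
\[
b_n=\frac{\|q_n\|}{n!},\qquad \Lambda_n=\min\{\|p\|^2:\deg p\le n,\ p(0)=1\}=\Big(\sum_{j\le n}p_j(0)^2\Big)^{-1}.
\]
We use the following classical facts \cite{DL}, for a compact interval $J$ and a polynomial $p$ of degree at most $n$, $n\ge1$.
\begin{itemize}
\item (Markov) $\max_J|p'|\le2n^2|J|^{-1}\max_J|p|$. Hence $|p|\ge\frac12\max_J|p|$ on a subinterval of length $|J|/(4n^2)$.
\item (Chebyshev) $|p|\le C\max_J|p|$ within distance $|J|/n^2$ of $J$. If $p$ is monic of degree $n$, then $\max_J|p|\ge(|J|/4)^n$.
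\item (Jackson) A function in $C^\infty(J)$ can be approximated uniformly by polynomials of degree at most $n$ with error $O(n^{-s})$ for every $s$.
\end{itemize}

\subsection{Estimates for polynomials}
\begin{lemma}\label{lem:poly}
\leavevmode
\begin{enumerate}
\item $b_{n+1}\le Lb_n/(n+1)$ and $b_n\ge c^{n+1}/n!$.
\item $\|x^{-k}p\|\le C_kn^{2k}\|p\|$ for $k,n\ge1$ and $\deg p\le n$.
\item $\Lambda_n\ge(1-Cn^{-1}\log n)\Lambda_{n-1}$ for $n\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Minimality among monic polynomials gives $\|q_{n+1}\|\le\|xq_n\|\le L\|q_n\|$. The lower bound follows from the facts above on $[L/2,L]$, where $w\ge c$.

(2) The function $W=x^{-2k}w$ increases on some interval $(0,x_k]\subset(0,L)$. Let $\delta=x_k/(2n^2)$. By the inequalities of Chebyshev and Markov,
\[
\int_0^\delta p^2W\,dx\le C\delta W(\delta)\max_{[\delta,x_k]}p^2\le CW(\delta)\int_\delta^{x_k}p^2\,dx\le C\int_\delta^Lp^2W\,dx .
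\]
The last integral is at most $\delta^{-2k}\|p\|^2$.

(3) We have $(xw)'=\beta w$ with $\beta$ affine in $\log x$. Thus $|\beta|\le C\log n$ for $x\ge n^{-4}$, and $|\beta|\le Cn^{-2}/x$ for $x<n^{-4}$. By (2), $\|\beta p\|\le C\|p\|\log n$ when $\deg p\le n$. Integration by parts now gives, for polynomials $p,q$ of norm one and degree at most $n$,
\begin{equation}\label{eq:parts}
\langle xp',q\rangle+\langle p,xq'\rangle=Lw(L)p(L)q(L)+O(\log n).
\end{equation}
The polynomial $\psi=\sqrt{\Lambda_n}\sum_{j\le n}p_j(0)p_j$ has norm one. It is orthogonal to every polynomial of degree at most $n$ that vanishes at zero. Taking $p=q=\psi$ in \eqref{eq:parts} gives $\psi(L)^2\le C\log n$. Taking $p=q=p_n$ gives $p_n(L)^2\le Cn$. For $p=\psi$ and $q=p_n$, the left side equals $n\langle\psi,p_n\rangle$. Therefore
\[
1-\Lambda_n/\Lambda_{n-1}=\Lambda_np_n(0)^2=\langle\psi,p_n\rangle^2\le Cn^{-1}\log n .\qedhere
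\]
\end{proof}

\begin{lemma}\label{lem:entire}
Let $u$ be entire and $m\ge1$.
\begin{enumerate}
\item For each $x_0\in[0,L]$ there is a polynomial $v$ of degree at most $m$ with $v(x_0)=u(x_0)$ and $\|u-v\|\le Cb_m\sup_{j>m}|u^{(j)}(0)|$.
\item $\|u\|_*\le C(\|u\|/b_m+[u]_m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $G_m=\max_{[0,L]}|u^{(m)}|$. Taylor's series gives $G_m\le e^L\sup_{j\ge m}|u^{(j)}(0)|$.

(1) Interpolate $u$ at the zeros of $(x-x_0)q_m$, counted with multiplicity. The error at $x\in[0,L]$ is at most $G_{m+1}L|q_m(x)|/(m+1)!$.

(2) All zeros of the derivatives of $q_i$ lie in $[0,L]$. Hence $|q_i^{(j)}(0)|\le i!\,L^{i-j}/(i-j)!$ and $\|q_i\|_*\le e^Li!$. Expanding a polynomial $v$ of degree at most $m$ in the $q_i$, and using Lemma \ref{lem:poly}(1), we get
\[
\|v\|_*\le e^L\|v\|\sum_{i\le m}b_i^{-1}\le e^{2L}\|v\|/b_m .
\]
Let $v$, of degree less than $m$, interpolate $u$ at the zeros of $q_m$, and set $r=u-v$. Then $\|r\|\le G_mb_m$, so $\|v\|_*\le C(\|u\|/b_m+G_m)$. For $j<m$, Rolle's theorem gives $m-j$ zeros of $r^{(j)}$ in $[0,L]$, whence $|r^{(j)}(0)|\le G_mL^{m-j}/(m-j)!$. For $j\ge m$ we have $r^{(j)}=u^{(j)}$. Since $G_m\le e^L[u]_m$, the claim follows.
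\end{proof}

\subsection{A rigidity property}
For small $\lambda$, let $n=n(\lambda)$ be the largest integer with $b_n\ge\sqrt\lambda$. By Lemma \ref{lem:poly}(1),
\begin{equation}\label{eq:n}
b_{n+1}<\sqrt\lambda\le b_n,\qquad \sqrt{\log(1/\lambda)}\le n\le\log(1/\lambda).
\end{equation}
A quantity is called \emph{negligible} if it is $O(n^{-s})$ for every $s$. In the next proposition, (i) says that $u$ has almost no components of degree above $n$, and (ii) says that it has almost none below $n$. Such a function is either very large in $L^p$ or very small away from the origin.

\begin{proposition}\label{prop:rigid}
Let $\lambda\to0$ along a sequence, and let $u=u_\lambda$ be entire functions. Suppose that for some fixed $p>2$ and $B>0$, and some negligible $\varepsilon$,
\begin{itemize}
\item[(i)] $|u^{(j)}(0)|\le C\lambda^{-1/2}$ for all $j>n/2$;
\item[(ii)] $|\langle u,h\rangle|\le C\sqrt\lambda\,\|h\|_*+\varepsilon\|h\|$ for all entire $h$ with $h(L)=0$;
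\item[(iii)] $\|u\|_{L^p(\nu)}\le n^B$.
\end{itemize}
Then $\max_{[x_0,L]}|u|$ is negligible for each $x_0\in(0,L)$.
\end{proposition}
\begin{proof}
\textit{Step 1: division by $x$.} Let $m=\lceil\sqrt n\rceil$, and let $\Psi$ attain the minimum defining $\Lambda_{n-m}$. Define entire functions by
\[
u_0=u,\qquad u_{k+1}=\frac{u_k-u_k(0)\Psi}{x}.
\]
For $j\ge n-m$ we have $u_{k+1}^{(j)}(0)=u_k^{(j+1)}(0)/(j+1)$. So, for large $n$,
\begin{equation}\label{eq:tail}
|u_k^{(j)}(0)|\le C\lambda^{-1/2}j^{-k},\qquad j\ge n-m .
\end{equation}
By Lemma \ref{lem:poly}(1) and \eqref{eq:n},
\begin{equation}\label{eq:ratios}
b_{n+m}/\sqrt\lambda\quad\text{and}\quad\sqrt\lambda/b_{n-m+1}\quad\text{are negligible.}
\end{equation}

\textit{Step 2: the corrections are negligible.} We show by induction that, for each fixed $k$, both $\|u_k-x^{-k}u\|$ and $|u_k(0)|\,\|\Psi\|$ are negligible. Assume this for all smaller indices. The first assertion follows from Lemma \ref{lem:poly}(2) and the identity
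\[
u_k-x^{-k}u=-\sum_{i<k}u_i(0)\,x^{i-k}\Psi .
\]
For the second, let $\chi=(1-x/L)^m$. On $(0,L)$ we have $0\le\chi\le\min\{1,C_s(mx)^{-s}\}$ for every $s$. With $1/p+1/p'=1/2$, H\"older's inequality and (iii) give
\[
\|\chi x^{-k}u\|\le C_sn^Bm^{-s}\|x^{-k-s}\|_{L^{p'}(\nu)} .
\]
As $s$ is arbitrary, this is negligible, and hence so is $\|\chi u_k\|$. By Lemma \ref{lem:entire}(1), \eqref{eq:tail} and \eqref{eq:ratios}, there is a polynomial $v$ of degree at most $n+m$ with $v(0)=u_k(0)$ and $\|u_k-v\|$ negligible. Consequently
\[
|u_k(0)|\sqrt{\Lambda_{n+2m}}\le\|\chi v\|
\]
is negligible. Lemma \ref{lem:poly}(3) gives $\|\Psi\|^2=\Lambda_{n-m}\le2\Lambda_{n+2m}$ for large $n$. This completes the induction.

\textit{Step 3: a test function.} Fix $k\ge2$ and take $h=(L-x)u_k$. Step 2 and H\"older's inequality give $\|h\|\le C_kn^B$. Since $h^{(j)}(0)=Lu_k^{(j)}(0)-ju_k^{(j-1)}(0)$, the bound \eqref{eq:tail} gives
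\[
[h]_{n-m+1}\le C_k\lambda^{-1/2}n^{3/2-k}.
\]
By Lemma \ref{lem:entire}(2) and \eqref{eq:ratios}, $\sqrt\lambda\|h\|_*\le C_kn^{3/2-k}$. Now (ii) and Step 2 yield
\[
\int(L-x)x^{-k}u^2\,d\nu\le|\langle u,h\rangle|+L\|u\|\,\|u_k-x^{-k}u\|\le C_kn^{3/2-k}.
\]
As $x^{-k}\ge L^{-k}$ and $k$ is arbitrary, $\int(L-x)u^2d\nu$ is negligible.

\textit{Step 4: pointwise values.} For $x_1\in[x_0,L]$, Lemma \ref{lem:entire}(1) provides $v$ of degree at most $n+m$ with $v(x_1)=u(x_1)$ and $\|u-v\|$ negligible, uniformly in $x_1$. Since $w\ge c$ on $[x_0,L]$, Markov's inequality gives
\[
u(x_1)^2\le\max_{[x_0,L]}v^2\le Cn^4\int(L-x)v^2\,d\nu ,
\]
and the right side is negligible.
\end{proof}

\section{Proofs}\label{app:proofs}
Put $\|g\|_\lambda^2=\sP[g(\xi)^2]+\lambda\|g\|_H^2$. The normal equations are
\begin{equation}\label{eq:normal}
\sP[(y-f_\lambda)g]=\lambda\langle f_\lambda,g\rangle_H,\qquad \sP_M[(y-\hat f)g]=\lambda\langle\hat f,g\rangle_H,\qquad g\in H .
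\end{equation}
Taking $g=f_\lambda$ shows that $\|f_\lambda\|_\lambda\le L$.

\begin{proof}[Proof of Theorem \ref{thm:pop}]
The law of $\xi^1$ is $\nu+\alpha\delta_L$, with $\nu$ as in Appendix \ref{app:poly} and $\alpha>0$. Let $R=Z^1_T/Z^1_{t_1}$, with lognormal density $\varphi$, and put $f_\circ(x)=\E[(xR)\wedge L]$. This function is strictly increasing on $[0,\infty)$. It belongs to $C^\infty[0,L]$, because $f_\circ''(x)=-L^2x^{-3}\varphi(L/x)$ and all its derivatives tend to zero at the origin. The regression function $f$ depends only on the first coordinate. It equals $f_\circ$ on $(0,L)$, while
\begin{equation}\label{eq:jump}
f(L)=\E[f_\circ(Z^1_{t_1})\,|\,Z^1_{t_1}\ge L]>f_\circ(L).
\end{equation}

Let $g_\lambda(x)=\E[f_\lambda(x,\xi^2,\dots,\xi^d)]$. By independence, $g_\lambda(\xi^1)=\E[f_\lambda(\xi)\,|\,\xi^1]$. Hence $\|g_\lambda\|_{L^p(\nu)}\le\|f_\lambda\|_{L^p(\sP)}$ and $g_\lambda\to f$ in $L^2(\nu+\alpha\delta_L)$. In particular $g_\lambda(L)\to f(L)$. By Lemma \ref{lem:H} and \eqref{eq:normal}, $g_\lambda$ is entire and satisfies, for all $j$ and all entire $h$,
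\begin{equation}\label{eq:two}
|g_\lambda^{(j)}(0)|\le C\lambda^{-1/2},\qquad \big|\E[(f-g_\lambda)(\xi^1)\,h(\xi^1)]\big|\le L\sqrt\lambda\,\|h\|_* .
\end{equation}

Suppose that $\|f_\lambda\|_{L^p(\sP)}\le C(\log(1/\lambda))^B$ along some sequence $\lambda\to0$. By Jackson's theorem there are polynomials $\tau$ of degree at most $n/2$ with $\max_{[0,L]}|\tau-f_\circ|$ negligible. Set $u=\tau-g_\lambda$. Conditions (i) and (ii) of Proposition \ref{prop:rigid} follow from \eqref{eq:two}, since the atom does not contribute when $h(L)=0$. Condition (iii) follows from \eqref{eq:n}, with exponent $2B+1$. Hence $u(L)\to0$, that is, $g_\lambda(L)\to f_\circ(L)$. This contradicts \eqref{eq:jump}.
\end{proof}

To pass to samples, let $E_M$ be the event that
\begin{equation}\label{eq:EM}
\big|(\sP_M-\sP)[\omega(y)\phi(\xi)]\big|\le M^{-1/4}\|\phi\|_{C^d(\cK)}
\end{equation}
for all $\phi\in C^d(\cK)$ and all three weights $\omega(y)\in\{1,y,1_{\{y<L\}}\}$. Point evaluations are uniformly bounded on the Hilbert space $W^{d,2}(\cK)$, whose norm is at most a constant times the $C^d$ norm. The functional in \eqref{eq:EM} is therefore an average of $M$ independent, centred, bounded elements of a Hilbert space. Its mean square norm is $O(1/M)$, so $\PP(E_M)\to1$.

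\begin{lemma}\label{lem:sample}
Let $\cK=[0,L]^d$, let $X_0$ be deterministic, and suppose that the law of $\xi$ dominates a positive multiple of Lebesgue measure on $[L/2,L]^d$. Fix $A\ge1$ and put $\eta=1/(40A)$. For $\lambda\in[M^{-A},1]$ and $g\in H$,
\begin{equation}\label{eq:embed}
\|g\|_{C^d(\cK)}\le C\lambda^{-\eta}\|g\|_\lambda\le CM^{1/40}\|g\|_\lambda .
\end{equation}
For large $M$, on $E_M$, we have $\|\hat f\|_{L^4(\sQ)}\ge\|f_\lambda\|_{L^4(\sP)}-1$ for all these $\lambda$.
\end{lemma}
\begin{proof}
Let $\tau$ be the Taylor polynomial of $g$ at zero of degree $k\ge d$. Lemma \ref{lem:H}(1) gives $\|g-\tau\|_{C^d}\le C^{k}\|g\|_H/k!$. Expansion in products of Legendre polynomials on $[L/2,L]^d$ gives $\|\tau\|_{C^d}\le C^k\|\tau\|_{L^2(\sP)}$. Choose the least $k\ge d$ with $C^k/k!\le\sqrt\lambda$. Then $\|g\|_{C^d}\le(1+2C^k)\|g\|_\lambda$, and $k=o(\log(1/\lambda))$ as $\lambda\to0$. This proves \eqref{eq:embed}.

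Put $r=\hat f-f_\lambda$. On $E_M$, \eqref{eq:normal} and \eqref{eq:embed} give
\[
\|r\|_\lambda^2=(\sP-\sP_M)[(\hat f-y)r]\le CM^{-1/5}(1+\|r\|_\lambda)\|r\|_\lambda .
\]
So $\|r\|_\lambda\le CM^{-1/5}$ for large $M$. By \eqref{eq:embed}, $\sup_\cK|r|\le CM^{-7/40}$ and $\|\hat f\|_{C^d}\le CM^{1/40}$. Finally \eqref{eq:EM} gives $|(\sP_M-\sP)[\hat f^4]|\le CM^{-3/20}$.
\end{proof}

By Lemma \ref{lem:read} applied with $V=\cH^1$, for every $k\ge2$ there is a deterministic $\mathbf w_k\in\cH^2$ with
\begin{equation}\label{eq:moment}
\langle\mathbf w_k,\hat\mu_{M,\lambda}\rangle=\sQ[\hat f^k],\qquad\|\mathbf w_k\|\le k^{C_0k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
We may assume $A\ge1$. Let $k$ be the least even integer with $k\ge\max\{4,\log(1/\lambda)\}$. For small $\lambda\ge M^{-A}$ and large $M$, Lemma \ref{lem:sample} and \eqref{eq:moment} give on $E_M$
\[
\|\hat\mu_{M,\lambda}\|\ge\Big(\frac{\|f_\lambda\|_{L^4(\sP)}-1}{k^{C_0}}\Big)^k .
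\]
By Theorem \ref{thm:pop}, the fraction exceeds $e^B$ for all $\lambda$ below some $\lambda_0$. This is the first bound. Decrease $\lambda_0$ so that $\lambda_0^{-B}\ge\|\mu\|+1$. Then the second bound holds for $\lambda\le\lambda_0$.

For $\lambda>\lambda_0$, put $\kappa=\|S_0(X)\|^2$, which is deterministic. Solving \eqref{eq:ridge} at date zero gives $\langle\mathbf 1,\hat F_0\rangle=\kappa/(\kappa+\lambda)$, whereas $\langle\mathbf 1,F_0\rangle=1$. By Lemma \ref{lem:read}, $\|\hat\mu_{M,\lambda}-\mu\|\ge c\lambda_0/(\kappa+\lambda_0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Write $f_{(i)}$ for $f_\lambda$ at $\lambda=2^{-ai}$, the parameter used for $M=2^i$. If $\|f_{(i)}\|_{L^4(\sP)}$ is unbounded, the conclusion follows from Lemma \ref{lem:sample} and \eqref{eq:moment} with $k=4$.

Suppose that it is bounded. The inequalities \eqref{eq:two} hold with $g_\lambda=f_\lambda$. Hence $u_i=f_{(i+1)}-f_{(i)}$ satisfies the hypotheses of Proposition \ref{prop:rigid}, with $\lambda=2^{-ai}$ and $\nu$ the law of $\xi$. By \eqref{eq:n}, $\max_{[x_0,L]}|u_i|$ decays faster than every power of $i$. For fixed $r$, Lemma \ref{lem:H}(1) shows that $u_i$ differs from its Taylor polynomial of degree $i$ by at most $C^i/i!$ in $C^r[0,L]$. By Markov's inequality, $\|u_i\|_{C^r[x_0,L]}$ also decays faster than every power of $i$. Thus $f_{(i)}$ converges in $C^r[x_0,L]$ for all $r$ and all $x_0\in(0,L)$. Its limit is a smooth version of $f$, contrary to the assumption.
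\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spread}]
Write $\lambda=\lambda_M$ and assume $A\ge1$. Let $(\xi_i,y_i)_{i\le M}$ be the observed values of $(\xi,y)$. Throughout, $M$ is large.

\textit{Step 1: the weights of the regression.} For $x\in\cK$, define $h_x\in H$ by
\[
\sP_M[h_xg]+\lambda\langle h_x,g\rangle_H=g(x),\qquad g\in H .
\]
It depends on the sample only through the $\xi_i$. By \eqref{eq:normal}, $\hat f(x)=M^{-1}\sum_iy_ih_x(\xi_i)$. On $E_M$, taking $g=h_x$ and using \eqref{eq:embed} gives
\[
(1-CM^{-1/5})\|h_x\|_\lambda^2\le h_x(x)\le C\lambda^{-\eta}\|h_x\|_\lambda .
\]
Hence $\|h_x\|_\lambda\le C\lambda^{-\eta}$ and $\|h_x\|_{C^d}\le CM^{1/20}$. Taking $g=1$ gives $\sP_M[h_x]=1+O(\lambda^{1/2-\eta})$. By \eqref{eq:EM}, $\sP[h_x^2]\ge\sP[h_x]^2\ge1/2$.

The probability $\PP(y<L\,|\,\xi)$ is at least $\PP(Z^1_T<Z^1_{t_1})>0$ when $\xi^1<L$, and is a positive constant when $\xi^1=L$. Another use of \eqref{eq:EM} therefore shows that, on $E_M$,
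\begin{equation}\label{eq:weights}
\frac1M\sum_{i:\,y_i<L}h_x(\xi_i)^2\ge c\qquad\text{for all }x\in\cK .
\end{equation}

\textit{Step 2: strong convexity in one label.} Let $k$ be the least even integer with $k\ge\log M$. Put
\[
\Delta=\|f_\lambda\|_{L^4(\sP)}-2,\qquad \Theta=\sQ[\hat f^k].
\]
The law of $\xi$ under $\sQ$, also denoted by $\sQ$, does not depend on the labels $y_i$. On $E_M$, Lemma \ref{lem:sample} gives $\sQ[(|\hat f|-1)_+^{k-2}]\ge\Delta^{k-2}$. By \eqref{eq:weights}, there is an index $i$ with $y_i<L$ and
\[
\int(|\hat f(x)|-1)_+^{k-2}\,h_x(\xi_i)^2\,\sQ(dx)\ge c\Delta^{k-2}.
\]
Moving $y_i$ within $[0,L]$ changes $\hat f$ by at most $CM^{-19/20}\le1$, uniformly on $\cK$. So, as a function of $y_i$ alone, $\Theta$ satisfies
\begin{equation}\label{eq:convex}
\frac{\partial^2\Theta}{\partial y_i^2}=\frac{k(k-1)}{M^2}\int\hat f(x)^{k-2}h_x(\xi_i)^2\,\sQ(dx)\ge D:=\frac{c\Delta^{k-2}}{M^2}\quad\text{on all of }[0,L].
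\end{equation}
For each $i$, let $G_i$ be the event that \eqref{eq:convex} holds. It is determined by $(\xi_j)_{j\le M}$ and $(y_j)_{j\ne i}$. We have shown that $E_M\subset\bigcup_i(G_i\cap\{y_i<L\})$.

\textit{Step 3: anti-concentration.} Fix $\theta\in\R$ and $r>0$. On $G_i$, the set of $y_i\in[0,L]$ with $|\Theta-\theta|\le r$ has Lebesgue measure at most $4\sqrt{r/D}$. Indeed, a set of measure greater than $2t$ contains three points with gaps at least $t$, and the second divided difference at these points gives $D/2\le2r/t^2$.

The conditional law of $y$ given $\xi$ has a density on $(0,L)$ bounded by $C/\xi^1$, and $\E[1/\xi^1]<\infty$. Conditioning and summing over $i$, we obtain
\[
\PP(E_M\cap\{|\Theta-\theta|\le r\})\le CM\sqrt{r/D}.
\]
By \eqref{eq:moment}, $\|\hat\mu_{M,\lambda}-\mathbf m\|\le M^B$ implies $|\Theta-\theta|\le r$ with $\theta=\langle\mathbf w_k,\mathbf m\rangle$ and $r=M^Bk^{C_0k}$. For this $r$,
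\[
r/D\le CM^{B+2}\big(k^{2C_0}/\Delta\big)^{k-2}.
\]
Since $\log(1/\lambda)\ge a\log M$, Theorem \ref{thm:pop} gives $k^{2C_0}/\Delta\to0$. As $k\ge\log M$, the right side decays faster than every power of $M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:positive}]
We first show that $\sQ[\|\hat F_j-F_j\|^2]\to0$ in probability. For $\sQ=\sP$ this is the consistency result of \cite{PM,PM2}. We include the short argument in order to cover $\sP_M$ as well.

Comparison with $A=0$ in \eqref{eq:ridge} gives $\|\hat A_j\|_{\rm HS}\le\rho\lambda_M^{-1/2}$. For $G\in\{S,F_j\}$,
\[
\|G-AS_j\|^2=\|G\|^2-2\langle A,G\otimes S_j\rangle_{\rm HS}+\langle A^*A,S_j\otimes S_j\rangle_{\rm HS}.
\]
Uniformly over $\|A\|_{\rm HS}\le\rho\lambda_M^{-1/2}$, the means of this function under $\sP_M$ and $\sP$ therefore differ by $O_\PP(\lambda_M^{-1}M^{-1/2})=o_\PP(1)$. With $G=S$, minimality of $\hat A_j$ and Pythagoras' theorem give
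\[
\sP[\|F_j-\hat F_j\|^2]\le\sP[\|F_j-AS_j\|^2]+o_\PP(1)
\]
for every fixed $A$. The first term on the right can be made arbitrarily small, because $H_j$ contains the polynomials. The case $G=F_j$ transfers the conclusion to $\sP_M$.

Levels $0,1,2$ of $\Sig(z)$ are continuous polynomials of degree at most two in $z$. The Cauchy--Schwarz inequality and the law of large numbers give (1). For (2), use $\|\Pi\hat F_j-F_j\|\le\|\hat F_j-F_j\|$ and the fact that $\Sig$ is Lipschitz on bounded sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
(1) For a constant path, level one of the estimator is $(T,\hat F_N)$, where $\hat F_N=\|S\|^2S/(\|S\|^2+\lambda_M)$. This tends to $(T,S)$ only if $\lambda_M\to0$.

(2) We use paths with first coordinate $(x,v,u,\dots,u)$ and all other coordinates zero, and denote them by $(x,v,u)$. By Lemma \ref{lem:read} there are $\ell,\ell'\in\cH^1$ with $\langle\ell,S\rangle=u$ and $\langle\ell',S\rangle=v$. Put $U_j=\langle\ell,\hat F_j\rangle$ and $V_j=\langle\ell',\hat F_j\rangle$. Then
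\[
\Gamma:=2\langle\ell'\otimes\ell'\otimes\ell,\Sig(\hat F)\rangle=\int V^2\,dU,
\]
where the integral runs along the polygon $(0,0),(U_0,V_0),\dots,(U_N,V_N)$. It suffices to make $\sQ[\Gamma]$ diverge. For $j\ge2$ both labels belong to $H_j$, so their ridge estimates have no larger norm than they do. Hence $U_j$ and $V_j$ are bounded by a constant for $j\ge2$.

\textit{Step 1: one cluster.} Fix $x_*\in(0,\frac12]$, $\pi>0$ and $R\ge2$, and put $\delta=\lambda_M^{1/3}$. Consider a law with the three atoms
\[
(x_*,0,0),\qquad(x_*+\delta,0,1),\qquad(x_*+\delta,1,0)
\]
of mass $\pi$ each, and a light atom $(x_*+R\delta,0,0)$ of mass $\pi R^{-2}$. Its remaining mass lies on finitely many fixed atoms with $x\ne x_*$ and $u,v\in\{0,1\}$.

At date $t_0$ the inputs of the cluster form one group, with centre $x_*$. At date $t_1$ they form two groups, with centres $(x_*,0)$ and $(x_*,1)$. Every other input forms a group by itself. We claim that, as $M\to\infty$, the fitted values at these dates converge in probability to those of weighted least squares over functions that are affine in $s=(x-x_*)/\delta$ on each group.

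Indeed, the ridge estimate has norm at most $\lambda_M^{-1/2}=\delta^{-3/2}$. Its second derivatives are $O(\delta^{-3/2})$, so its values on each group are affine in $s$ up to $O(\delta^{1/2})$. Conversely, any fixed groupwise affine values are attained up to $O(\delta)$ by a Hermite interpolation polynomial at the centres. This polynomial has fixed degree and coefficients $O(1/\delta)$, so its penalty is $O(\lambda_M\delta^{-2})=O(\delta)$. The empirical masses converge in probability to the positive true masses, and the loss is strictly convex in the fitted values. The claim follows.

At date $t_0$, the limiting fit $\alpha+\beta s$ of either label on the cluster minimises
\[
\alpha^2+(\alpha+\beta-1)^2+(\alpha+\beta)^2+(\alpha/R+\beta)^2,
\]
so $\alpha,\beta\to1/5$ as $R\to\infty$. At date $t_1$ the limiting fit of $v$ is exact, and that of $u$ on the group $v=0$ minimises
\[
\alpha^2+(\alpha+\beta-1)^2+(\alpha/R+\beta)^2,
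\]
so $\alpha,\beta\to1/3$. On the light atom, the polygon divided by $R$ therefore approaches the triangle $(0,0),(\frac15,\frac15),(\frac13,0),(0,0)$, along which $\int V^2dU=1/225$. On all other atoms the limiting fitted values at these two dates are bounded by an absolute constant. For large $R$ we conclude that
\[
\sQ[\Gamma]\ge\pi R/300-C
\]
with probability tending to one as $M\to\infty$, where $C$ depends only on $I$.

\textit{Step 2: infinitely many clusters.} We choose $\pi_j,R_j,M_j$ inductively, for $j\ge1$. Cluster $j$ has $x_*=2^{-j}$ and $\delta_j=\lambda_{M_j}^{1/3}$. Let $\sP^j$ be the law consisting of the first $j$ clusters, with the remaining mass on the zero path. First choose $0<\pi_j\le16^{-j}$ with
\[
\pi_j\big(M_i+\lambda_{M_i}^{-3/2}\big)\le16^{-j}\qquad\text{for all }i<j .
\]
By Step 1, we can then choose $R_j$, and after it $M_j>M_{j-1}$, so that $R_j\delta_j<2^{-j}$ and so that, for the law $\sP^j$ and sample size $M_j$, both versions of $\sQ[\Gamma]$ exceed $j$ with probability at least $1-1/j$.

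Let $\sP$ consist of all the clusters, with the remaining mass on the zero path. Its total variation distance from $\sP^j$ is at most $16^{-j}/(M_j+\lambda_{M_j}^{-3/2})$. Samples of size $M_j$ from the two laws can thus be coupled to agree with probability at least $1-16^{-j}$. Moreover $|\Gamma|\le C\lambda_{M_j}^{-3/2}$ everywhere, so $|\sP[\Gamma]-\sP^j[\Gamma]|\le C16^{-j}$. Hence, for the law $\sP$, both versions of $\sQ[\Gamma]$ tend to infinity in probability along $(M_j)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Part (1) is Theorem \ref{thm:norm}, applied with $B+1$. Part (2) is Corollary \ref{cor:price}. Part (3) combines Proposition \ref{prop:positive}(1) with Theorem \ref{thm:three}.
\end{proof}

\end{document}
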